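\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ones}{\mathbf{1}_n}
\newcommand{\ind}[1]{[\![#1]\!]}
\newcommand{\avg}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Untaught Memories in Firing Rate Models:\\ Exponential Robust Recall from One-Shot Covariance Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firing rate network with a covariance-based synaptic matrix is meant to recall the memories from which the matrix was built. Betteti, Baggio, Bullo and Zampieri showed that equally sparse and equally correlated memories become exact equilibria, and that one more pattern with the same statistics does not. We ask how many other patterns such a network can recall exactly, and whether it can recall them as reliably as those it was taught. We prove that $P$ taught memories can yield $2^{\Theta(P)}$ robustly recalled patterns, which is the largest possible order. For every average activity with a prime power denominator, we construct $P$ memories on $n=O(P)$ neurons such that exponentially many patterns, the taught ones included, attract every cue in which a constant fraction of the neurons is corrupted adversarially. The activation function is rectified and operates close to its linear range, and the convergence rate does not depend on $n$. Thus one-shot Hebbian learning of fewer than $n$ patterns, with no hidden neurons and no prescribed wiring, can produce a decoder for an asymptotically good error-correcting code. Up to an arbitrarily small error, the same is achieved by teaching $O(n\log n)$ random codewords.
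\end{abstract}

\section{Introduction}

Since the work of \citet{H82}, the standard way to build an associative memory has been to add up the outer products of the patterns to be stored. For random patterns, this rule corrects a linear number of arbitrary errors as long as there are fewer than $n/(4\log n)$ patterns on $n$ neurons \citep{KP88}. It also creates equilibria that nobody asked for. Mixtures of a few patterns are the best known \citep{AGS85}, and \citet{BR90} showed that even orthogonal patterns can produce exponentially many spurious stable states. For low levels of activity, outer products are replaced by covariances \citep{TF88,DA05}. \citet{BBBZ24} developed this prescription into a general design for \emph{firing rate} models, in which deterministic, equally sparse and equally correlated memories are exact equilibria. They also examined two kinds of patterns that the network was not taught, namely antimemories and patterns having the same correlation with all the memories, and found that these are generically rejected. This leaves a question: which untaught patterns are accepted on the same terms as the taught ones, how many can there be, and can they be retrieved from a corrupted cue?

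A separate line of research abandons the outer product rule in order to store very many structured patterns. The networks of \citet{HT18} store $2^{\Theta(\sqrt n)}$ cliques. They tolerate random noise, but only $O(\sqrt n)$ errors in the worst case, and their weights minimize a convex objective. \citet{KSS13} learn the linear constraints obeyed by a family of patterns through an iterative algorithm. \citet{CF17} obtained exponentially many states together with the correction of a linear number of errors, and theirs is the result closest to ours. Their network has an input layer and a layer of constraint neurons, which is initialized by clamping the inputs. The layers are joined by an expander graph that is given in advance, also when the weights on it are learned. More recently, \citet{SKL26} obtained a capacity exponential in the size of a hidden layer, and \citet{LK26} studied how networks with higher-order interactions learn parity-check codes from examples. To our knowledge, exponentially many attractors with worst-case basins of linear radius have not been obtained from a pairwise outer product rule.

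This paper answers the question above within the model of \citet{BBBZ24}, leaving its synaptic matrix unchanged. We contribute (i) a family of $P$ equally sparse and equally correlated memories on $O(P)$ neurons that implies exponentially many untaught memories, (ii) a proof that these patterns, taught or not, have basins of attraction of linear radius, and (iii) an extension to learning from random examples. An elementary proposition puts these results in context: there are never more than $2^P$ implied memories, and other families with the same pairwise statistics imply none beyond those taught. The main obstacle in (i) is that an expander cannot simply be wired in. It has to emerge from the covariances of exactly orthogonal patterns, which must themselves be among the robust states. We achieve this by embedding a Hadamard code in a code of the type introduced by \citet{T81} and \citet{SS96}. The analysis in (ii) borrows from linear programming decoding \citep{FMSSW07} and from the use of expanders to build spread subspaces \citep{GLR10}, with the rectification of the silent neurons supplying the inequality constraints. All proofs are in the Appendix.

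\medskip\noindent
Notation: We write $\ones$ for the all-ones vector, $\avg{y}=\ones^\top y/n$ for the mean of $y\in\real^n$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a real number $t$ we set $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The symbol $\ind{\cdot}$ equals $1$ if its argument is true and $0$ otherwise. For a function $h$ on a finite set, $h(A)=\sum_{s\in A}h(s)$ and $\|h\|_1=\sum_s|h(s)|$. The field with $q$ elements is $\F_q$, and $S^*$ is the dual of an $\F_q$-vector space $S$.

\section{Taught vs.\ implied memories}

We consider the \emph{firing rate} model
\begin{equation}\label{eq:FR}\tag{FR}
\dot x(t)=-x(t)+\Phi(Wx(t)),
\end{equation}
where $\Phi$ applies a continuous, non-negative and weakly increasing function $\phi$ to each entry. The network is taught patterns $\xi^1,\dots,\xi^P\in\{0,1\}^n$ with average activity $p\in(0,1)$.

\begin{assumption}[Equal sparsity and correlation]\label{as:mem}
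For all $\mu\ne\nu$, we have $\ones^\top\xi^\mu=pn$ and ${\xi^\mu}^\top\xi^\nu=p^2n$.
\end{assumption}

Choose currents $\I_0<\I_1$ with rates $x_0=\phi(\I_0)<x_1=\phi(\I_1)$. The covariance-based synaptic matrix of \citet{BBBZ24} is
\begin{equation}\label{eq:W}
W=\frac{\alpha}{p(1-p)n}\sum_{\mu=1}^P u^\mu{u^\mu}^\top+\frac{\gamma}{n}\ones\ones^\top,
\qquad u^\mu:=\xi^\mu-p\ones,
\end{equation}
with correlation and homeostatic strengths
\begin{equation}\label{eq:par}
\alpha=\frac{\I_1-\I_0}{x_1-x_0},\qquad \gamma=\frac{p\I_1+(1-p)\I_0}{px_1+(1-p)x_0}.
\end{equation}
Each pattern $\zeta\in\{0,1\}^n$ is represented by the vector of rates $\bar\zeta:=x_0\ones+(x_1-x_0)\zeta$.

Under Assumption~\ref{as:mem}, the vectors $u^\mu$ are orthogonal to each other and to $\ones$, and $\|u^\mu\|^2=p(1-p)n$. Hence
\[
W=\alpha\Pi+\frac{\gamma}{n}\ones\ones^\top,
\]
where $\Pi$ is the orthogonal projection onto $V:=\operatorname{span}\{u^1,\dots,u^P\}$. As with the projection rule \citep{KS87}, the synapses retain only this subspace. We therefore call $\zeta\in\{0,1\}^n$ an \emph{implied memory} if $\zeta-p\ones\in V$. Every taught memory is implied, and every implied memory has $pn$ active neurons.

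\begin{proposition}[Implied memories]\label{prop:implied}
Let Assumption~\ref{as:mem} hold, and let $W$ be given by \eqref{eq:W} and \eqref{eq:par}.
\begin{enumerate}
\item[(i)] If $\zeta$ is implied, then $\bar\zeta$ is an equilibrium of \eqref{eq:FR}. If $\I_1$ is the only solution of $\phi(\I)=x_1$, then the converse holds for all patterns with $pn$ active neurons.
\item[(ii)] There are at most $2^P$ implied memories.
\item[(iii)] If $p\ne1/2$ and any three taught memories have exactly $p^3n$ active neurons in common, then the taught memories are the only implied ones.
\end{enumerate}
\end{proposition}

Part (ii) is the classical bound on the number of binary vectors in a subspace; see \citet{O88}, who also showed that random sign vectors typically span no others, except for their negatives. The untaught patterns that \citet{BBBZ24} exclude in their Appendix satisfy $\Pi\zeta=0$, which is the extreme opposite to being implied. Part (iii) applies, for instance, to independent memories. Whether untaught memories exist is thus decided by correlations that Assumption~\ref{as:mem} leaves free.

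\section{Implied memories through synaptic weights}\label{sec:design}

\subsection{Design techniques}

Let $p$ be a fraction whose denominator is a prime power. Squaring the denominator gives a prime power $q$ such that
\begin{equation}\label{eq:q}
pq\in\{2,3,\dots,q-2\}.
\end{equation}
The construction uses integers $m\ge2$ and $D$ that depend only on $q$, and a large integer $k$. Put $Q=q^m$ and $P=Q^k$, and regard $X=\F_Q^k$ as a vector space over $\F_q$. A \emph{point} is a one-dimensional $\F_q$-subspace. The \emph{columns} are the $N=(P-1)/(Q-1)$ subspaces $\F_Q\,a$ with $a\neq0$. They have dimension $m$, and each point lies in exactly one of them. A \emph{link} is a two-dimensional subspace not contained in a column, so its $q+1$ points lie in different columns. Two subspaces \emph{meet} if they share a point.

\begin{lemma}[A sparse family of links]\label{lem:links}
For every prime power $q\ge 4$ and every integer $d\ge1$, there are $m$, $D$ and $\delta_0>0$ such that, for all large $k$, some family $\mathcal L$ of links, with repetitions allowed, has the following properties.
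\begin{enumerate}
\item[(a)] $(q-1)|\mathcal L|\le(m-1)N$.
\item[(b)] Each column meets at most $D$ links of $\mathcal L$.
\item[(c)] For each column $Y$ and each nonzero $s\in Y^*$, there are at least $d$ links $\ell\in\mathcal L$ meeting $Y$ such that $s$ does not vanish on $Y\cap\ell$.
\item[(d)] For each set $F$ of at most $\delta_0N$ columns, at most $4|F|$ links of $\mathcal L$ meet two or more columns of $F$.
\end{enumerate}
\end{lemma}

We fix such a family with $d=64q^2(q+1)$.

\paragraph{From subspaces to neurons.}
The \emph{units} are all the columns, all the links of $\mathcal L$, and enough copies of each point for every point to lie in exactly $\Delta:=D+2$ units. By (b), at least one copy of each point is used. We declare any $\Delta$ of the point units \emph{special}, and all other units \emph{ordinary}. The elements of $S^*$ are the \emph{states} of the unit $S$. Each unit receives a population of neurons, and each of these neurons is labelled by a set of states $A\subseteq S^*$:
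\begin{itemize}
\item an ordinary unit has $R(|S|-1)$ neurons, divided evenly among the labels of size $|A|=p|S|$;
\item a special unit has $Rq$ neurons, of which a fraction $p^{|A|}(1-p)^{q-|A|}$ has label $A$, for every $A\subseteq S^*$.
\end{itemize}
The positive integer $R$ depends only on $p$ and makes all these numbers integers. Since $\sum_S(|S|-1)=\Delta(P-1)$, the total number of neurons is $CP$ with $C:=R\Delta$. To obtain any multiple $n$ of $CP$, we replace each neuron by $n/(CP)$ copies.

\paragraph{From locally linear maps to patterns.}
Let $\Sigma$ be the set of maps $\sigma\colon X\to\F_q$ whose restriction to every unit is linear. Each $\sigma\in\Sigma$ defines a pattern by
\begin{equation}\label{eq:pattern}
\zeta^\sigma_i:=\ind{\sigma|_S\in A}\qquad\text{if neuron $i$ belongs to the unit $S$ and has label $A$.}
\end{equation}
We set $\mathcal C:=\{\zeta^\sigma:\sigma\in\Sigma\}$. The network is taught only the $P$ patterns $\xi^\mu:=\zeta^\mu$ given by the globally linear maps $\mu\in X^*$.

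\begin{theorem}[Exponentially many implied memories]\label{thm:design}
Let $p\in(0,1)$ have a prime power denominator. There are integers $Q$ and $C$, depending only on $p$, such that the following holds for $P=Q^k$ with $k$ large and for every multiple $n$ of $CP$. The $P$ taught memories satisfy Assumption~\ref{as:mem}, every pattern of $\mathcal C$ is implied by them, and
\[
2^{P/Q}\le|\mathcal C|\le2^P.
\]
Moreover,
\begin{equation}\label{eq:cov}
\frac1{|\mathcal C|}\sum_{\zeta\in\mathcal C}(\zeta-p\ones)(\zeta-p\ones)^\top=\frac1P\sum_{\mu\in X^*}u^\mu{u^\mu}^\top .
\end{equation}
\end{theorem}

Identity \eqref{eq:cov} says that the $P$ taught memories produce the same synapses as all of $\mathcal C$ would, up to the learning rate. In the language of linearity testing \citep{BLR93}, each link is one test that a map is linear. A map passing all possible tests would be a taught memory. The synapses carry out only a sparse set of tests, and $\mathcal C$ consists of whatever passes those.

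\subsection{A biological reading}

The learning rule \eqref{eq:W} is applied to all pairs of neurons and knows nothing of columns or links, yet it reconstructs them. Suppose that neurons $i$ and $j$ belong to units $S$ and $S'$ that do not meet. For a uniformly random $\mu\in X^*$, the states $\mu|_S$ and $\mu|_{S'}$ are independent. Hence $\Pi_{ij}=0$ unless both units are special. For $n=CP$, each neuron is left with a bounded number of covariance synapses, in addition to the global homeostatic term. Potentiation and depression cancel exactly on all other pairs, and what remains is a network of small modules joined by an expander.

\section{Stability analysis}

\subsection{On the robust retrieval of implied memories}

We work with neurons that have a firing threshold and respond almost linearly between the threshold and the rate $x_1$.

\begin{assumption}[Rectified activation near its linear range]\label{as:act}
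The function $\phi$ is weakly increasing, vanishes on $(-\infty,\I^\star]$, and is Lipschitz with constant $\rho$. The currents satisfy $\I_0<\I^\star<\I_1$ and $x_1>0$, so that $x_0=0$. In terms of the \emph{margin} $\eta:=(\I^\star-\I_0)/(\I_1-\I_0)$, the strengths \eqref{eq:par} satisfy
\[
\alpha\rho\le1+2\eta,\qquad\gamma\le0 .
\]
\end{assumption}

Section~\ref{sec:examples} verifies this assumption for the usual rectified activation functions. We write $G:=\max\{1,|\gamma|/\alpha\}$.

\begin{theorem}[Robust retrieval]\label{thm:retrieval}
Consider the memories of Theorem~\ref{thm:design} and the synaptic matrix \eqref{eq:W}. There is $\eta_0>0$, depending only on $p$, such that the following holds under Assumption~\ref{as:act} with $\eta\le\eta_0$. For some $r>0$ depending only on $p$, $\eta$ and $G$, for every $\zeta\in\mathcal C$, and for every initial condition with
\begin{equation}\label{eq:cue}
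\|x(0)-\bar\zeta\|\le r\,x_1\sqrt n,
\end{equation}
the solution of \eqref{eq:FR} satisfies
\[
\|x(t)-\bar\zeta\|\le4G\,\e^{-2\eta t}\,\|x(0)-\bar\zeta\|\qquad\text{for all }t\ge0 .
\]
\end{theorem}

Condition \eqref{eq:cue} holds if an adversary chooses any $r^2n$ neurons and sets their rates to arbitrary values in $[0,x_1]$. No neuron is protected or clamped. In particular, distinct patterns of $\mathcal C$ differ in more than $r^2n$ positions. For $n=CP$, the set $\mathcal C$ is therefore a code of constant rate and constant relative distance, and \eqref{eq:FR} decodes it to any fixed accuracy per neuron in time $O(\log n)$. By Proposition~\ref{prop:implied}(ii), the order $2^{\Theta(P)}$ cannot be improved, even if robustness is not required.

\begin{remark}[The mechanism]
An error in the input currents lies in $V$, up to a small homeostatic shift. A neuron can amplify it by a factor of at most $1+2\eta$. A silent neuron instead erases a negative error and removes about $\eta$ from a positive one. A large error confined to a few units could survive this loss, but the expansion of the links rules such errors out. Any error in $V$ either pushes some silent neurons further below threshold, or spreads thinly over many more units. In both cases the loss exceeds the amplification.
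\end{remark}

\subsection{On learning from random examples}

Exact orthogonality is needed for exact recall, but approximate recall survives without it. Draw $\zeta^1,\dots,\zeta^T$ independently and uniformly from $\mathcal C$, and apply the covariance rule with a rescaled learning rate:
\begin{equation}\label{eq:What}
\widehat W=\frac{P}{T}\,\frac{\alpha}{p(1-p)n}\sum_{l=1}^T(\zeta^l-p\ones)(\zeta^l-p\ones)^\top+\frac\gamma n\ones\ones^\top .
\end{equation}

\begin{theorem}[Retrieval after random examples]\label{thm:random}
In the setting of Theorem~\ref{thm:retrieval}, let $0<\varepsilon\le r$ and $T\ge6G^2(\varepsilon\eta)^{-2}P\log P$. With probability at least $1-2/P$, the following holds simultaneously for all $\zeta\in\mathcal C$ and all initial conditions satisfying \eqref{eq:cue}. The solution of \eqref{eq:FR} with $\widehat W$ in place of $W$ satisfies
\[
\limsup_{t\to\infty}\|x(t)-\bar\zeta\|\le\varepsilon\,x_1\sqrt n .
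\]
\end{theorem}

The network thus generalizes from an exponentially small fraction of $\mathcal C$ to the whole of it.

\section{Illustrative examples}\label{sec:examples}

\subsection{Rectified activation functions}

Given $\I_1>\I^\star$, the margin $\eta$ can be set to any value in $(0,1)$ by the choice of $\I_0$. With $v=\rho(\I_1-\I^\star)$ we then have $\alpha\rho=v/((1-\eta)x_1)$, so the bound $\alpha\rho\le1+2\eta$ reads
\[
v/x_1\le1+\eta-2\eta^2 .
\]
For the threshold-linear function $\phi(\I)=\rho(\I-\I^\star)_+$ we have $x_1=v$, and the bound holds at every firing rate when $\eta\le1/2$. In this case $\alpha\phi'(\I_1)>1$, so the sufficient condition of \citet[Theorem~2]{BBBZ24} does not give even local stability. For their rectified hyperbolic tangent $\phi(\I)=\tanh(\rho(\I-\I^\star)_+)$, we have $v/x_1\le1+v^2/3$. The bound then holds whenever $v^2\le3\eta(1-2\eta)$, that is, at sufficiently low firing rates.

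Shifting $\I_0$, $\I^\star$ and $\I_1$ by a common amount leaves $\eta$ and $\alpha$ unchanged and gives $\gamma$ any prescribed value. The value $\gamma=-1/p$ yields the network of \citet[Section~7.4]{DA05}. Theorems~\ref{thm:retrieval} and~\ref{thm:random} therefore apply to this textbook model, including at the activity $p=0.2$ used in the examples of \citet{BBBZ24}.

\subsection{Implied memories without robustness}

Let $p=1/2$, let $h^1,\dots,h^P$ be the rows of a Hadamard matrix of order $P$, and take $u^\mu=\frac12(h^\mu,-h^\mu)\in\real^{2P}$. Then $V=\{(y,-y):y\in\real^P\}$, and the bound $2^P$ of Proposition~\ref{prop:implied} is attained. However, each implied memory, taught or not, is at Hamming distance $2$ from another one. Copying the neurons does not change the relative distance $1/P$. This example shows why counting equilibria is much easier than proving Theorem~\ref{thm:retrieval}.

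\section{Conclusion}

Equal sparsity and equal correlation determine the spectrum of the covariance-based synaptic matrix, but they do not determine what the network remembers. With the same $n$, $P$ and $p\neq1/2$, one family of memories implies nothing beyond itself, while another implies an exponentially large code whose words are all retrieved from adversarially corrupted cues. In the second case the untaught equilibria enjoy the same guarantees as the taught ones, and can be viewed as a generalization from examples.

Our results have limits. The memories are specially structured, as Proposition~\ref{prop:implied}(iii) suggests they must be. The constants are independent of the network size but very poor, and we make no claim about trajectories that start far from $\mathcal C$. We also do not know whether the conclusion holds for steep sigmoidal activation functions, or for average activities such as $p=1/6$.

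\section*{Appendix}

\subsection*{On implied memories}

Put $g:=\gamma/\alpha$. From \eqref{eq:par} and $\Pi\ones=0$ we get, for every $y\in\real^n$,
\begin{equation}\label{eq:input}
W\bigl(x_0\ones+(x_1-x_0)y\bigr)=\I_0\ones+(\I_1-\I_0)\bigl(\Pi y+p\ones+g(\avg y-p)\ones\bigr).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:implied}]
(i) If $\zeta$ is implied, then $\Pi\zeta=\zeta-p\ones$ and $\avg\zeta=p$. By \eqref{eq:input}, $W\bar\zeta=\I_0\ones+(\I_1-\I_0)\zeta$, so $\Phi(W\bar\zeta)=\bar\zeta$. Conversely, let $\avg\zeta=p$ and let $\bar\zeta$ be an equilibrium. Each active neuron receives the current $\I_1$, so $(\Pi\zeta)_i=1-p$ whenever $\zeta_i=1$. Therefore
\[
\|\Pi(\zeta-p\ones)\|^2=\zeta^\top\Pi\zeta=p(1-p)n=\|\zeta-p\ones\|^2,
\]
and $\zeta-p\ones\in V$.

(ii) Since $\dim V=P$, there are $P$ coordinates that determine every vector of $V$. On each of them, $\zeta-p\ones$ takes one of two values.

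(iii) The sum $\sum_iu^\mu_iu^\nu_iu^\kappa_i$ vanishes for distinct indices by hypothesis. It also vanishes when exactly two indices agree, because $(u^\mu_i)^2=p(1-p)+(1-2p)u^\mu_i$. Let $\zeta-p\ones=\sum_\mu c_\mu u^\mu$. The entries of $\zeta-p\ones$ and of each $u^\mu$ have the same sum of squares, and the same sum of cubes $np(1-p)(1-2p)\ne0$. Hence $\sum_\mu c_\mu^2=\sum_\mu c_\mu^3=1$, which forces one coefficient to be $1$ and the others to be $0$.
\end{proof}

\subsection*{The construction of the links}

\begin{proof}[Proof of Lemma~\ref{lem:links}]
The group $GL_k(\F_Q)$ permutes the columns and the links, and acts transitively on ordered pairs of points lying in different columns. Consequently, a uniformly random link meets a given column with probability $(q+1)/N$, and does so at a uniformly random point. A uniformly random link through a given point meets any other given column with probability $q/(N-1)$. There are at least $(N-1)/q$ links through each point, and at least $N(N-1)/(q(q+1))$ links in all. We take $m$ to be a large multiple of $2q$ and choose $\mathcal L$ in two stages.

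\emph{First stage.} Draw $mN/q$ independent uniform links. The number $Z_Y$ of them meeting a column $Y$ is binomial with mean $m(1+1/q)$. Discard every link that meets a column with $Z_Y>4m$, and call a column \emph{deficient} if (c) fails there for the remaining links. With $m_1=m+m/(2q)$, a column $Y$ is deficient with probability at most
\[
\Pr[Z_Y<m_1]+q^m\binom{m_1}{d}q^{-(m_1-d)}+2m(q+1)\Pr[Z_Y\ge4m].
\]
The second term is a union bound over the nonzero $s\in Y^*$, each of which vanishes on a uniform point with probability less than $1/q$. The third term bounds the expected number of discarded links meeting $Y$: a link is discarded only if one of its $q+1$ columns meets at least $4m$ other links. By the Chernoff bound, all three terms decay exponentially in $m$, uniformly in $k$. Fix $m$ so that their sum is at most $1/(16q^2md)$. By Markov's inequality, with probability at least $3/4$ there are at most $N/(4q^2md)$ deficient columns. We continue only in that case.

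\emph{Second stage.} In each deficient column fix $m$ points that span it, and process each of these points $d$ times. This makes at most $N/(4q^2)$ steps. At each step, choose a link uniformly among those through the current point whose other $q$ columns are unmarked, and then mark those $q$ columns. Initially no column is marked, and at most $N/(4q)$ ever are. So at least half of the links through the point are admissible, and no link is chosen with conditional probability above $2q/(N-1)$.

Property (c) now holds at every column, and (b) holds with $D=4m+md+1$. Property (a) follows from $|\mathcal L|\le mN/q+N/(4q^2)$ and $m\ge2q$.

For (d), fix a set $F$ of $f$ columns, and call a link \emph{internal} if it meets at least two of them. There are at most $Q^2f^2$ internal links. In the second stage, a given link can be chosen in at most $(q+1)d$ steps. Therefore, in each stage, the conditional probability that step $t$ picks an internal link is at most a number $\pi_t$ that is fixed at the start of the stage, and
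\[
\textstyle\sum_t\pi_t\le C_1f^2/N,
\]
where $C_1$ depends only on $q$, $d$ and $m$. A stage picks at least $2f$ internal links with probability at most $(\sum_t\pi_t)^{2f}/(2f)!\le(\e C_1f/(2N))^{2f}$. There are at most $(\e N/f)^f$ choices of $F$. Hence (d) fails with probability at most $2\sum_{1\le f\le\delta_0N}(C_2f/N)^f$, where $C_2=\e^3C_1^2/4$. This is less than $1/2$ for small $\delta_0$, so all four properties hold with positive probability.
\end{proof}

\subsection*{The existence of exponentially many implied memories}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Copying neurons affects none of the claims, so let $n=CP$. In every unit, each state belongs to the labels of a fraction $p$ of the neurons. Thus every $\zeta^\sigma$ has $pn$ ones. For two states $s,s'$ of a unit $S$, summing over its neurons gives
\[
\sum_{i}\bigl(\ind{s\in A_i}-p\bigr)\bigl(\ind{s'\in A_i}-p\bigr)=Rp(1-p)\cdot
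\begin{cases}|S|\,\ind{s=s'}-1,&S\text{ ordinary},\\ |S|\,\ind{s=s'},&S\text{ special},\end{cases}
\]
where $A_i$ is the label of neuron $i$. Let $\omega$ be a nontrivial additive character of $\F_q$, so that $|S|\,\ind{s=s'}=\sum_{a\in S}\omega(s(a)-s'(a))$. An ordinary unit contributes the terms $a\neq0$ of this sum, and a special unit contributes all of them. Each nonzero $a\in X$ lies in $\Delta$ units, and there are $\Delta$ special units. Hence, for all $\sigma,\sigma'\in\Sigma$,
\begin{equation}\label{eq:gram}
(\zeta^\sigma-p\ones)^\top(\zeta^{\sigma'}-p\ones)=\frac{p(1-p)n}{P}\sum_{a\in X}\omega\bigl(\sigma(a)-\sigma'(a)\bigr).
\end{equation}
The sum vanishes for distinct linear maps, which proves Assumption~\ref{as:mem}.

By \eqref{eq:gram}, we have $\Pi(\zeta^\sigma-p\ones)=\sum_\mu c_\mu u^\mu$ with the real coefficients
\[
c_\mu=\frac1P\sum_{a\in X}\omega\bigl(\sigma(a)-\mu(a)\bigr).
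\]
Parseval's identity on $X$ gives $\sum_\mu c_\mu^2=1$. The projection thus preserves the norm of $\zeta^\sigma-p\ones$, and $\zeta^\sigma$ is implied.

The maps that are linear on every column form an $\F_q$-space of dimension $mN$. Such a map is determined on a link by $q+1$ values, and is linear there if $q-1$ linear conditions hold. By Lemma~\ref{lem:links}(a), $\Sigma$ is a vector space of dimension at least $N\ge P/Q$. Different maps give different patterns, because any two states of a column are separated by some label. So $|\mathcal C|\ge2^{P/Q}$, and the upper bound is Proposition~\ref{prop:implied}(ii).

Finally, let $\sigma$ be uniform on $\Sigma$. For $a\ne a'$, the linear functional $\sigma\mapsto\sigma(a)-\sigma(a')$ is nonzero already on $X^*\subseteq\Sigma$. Hence $\mathbb E\,\omega(\sigma(a)-\sigma(a'))=\ind{a=a'}$. It follows that $\mathbb E\,c_\mu c_\nu=\ind{\mu=\nu}/P$, which is \eqref{eq:cov}.
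\end{proof}

\subsection*{On the errors within one unit}

In this subsection and the next two, we take $n=CP$ and fix $\zeta=\zeta^\sigma\in\mathcal C$ and $w\in V$. A neuron $i$ is \emph{silent} if $\zeta_i=0$ and \emph{active} otherwise. The letter $K$ denotes constants that depend only on $p$ and may change from line to line.

Write $w=\sum_\mu c_\mu u^\mu$ and $\tau=\sum_\mu c_\mu$. For a subspace $S\subseteq X$, define a function on $S^*$ with zero sum by
\[
e_S(s):=\sum_{\mu:\ \mu|_S=s}c_\mu-\frac{\tau}{|S|}.
\]
If $S'\subseteq S$, then $e_{S'}$ is a marginal of $e_S$, so $\|e_{S'}\|_1\le\|e_S\|_1$. For a neuron $i$ of the unit $S$ with label $A$,
\begin{equation}\label{eq:wi}
w_i=e_S(A)+\tau\bigl(|A|/|S|-p\bigr),
\end{equation}
and the last term vanishes if the unit is ordinary. With $i$ ranging over the neurons of $S$, set
\[
M_S:=\max_i|w_i|,\qquad B_S:=\max_{i\text{ silent}}(w_i)_- .
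\]

\begin{lemma}[Estimates in one unit]\label{lem:unit}
For every unit $S$, with $i$ ranging over its neurons:
\begin{enumerate}
\item[(i)] $\|e_S\|_1\le KM_S$, \ $M_S\le K\max_{i\text{ silent}}|w_i|$, \ and \ $M_S\le K\max_i(w_i)_-$;
\item[(ii)] $M_S\le K(\|e_S\|_1+B_S)$;
\item[(iii)] if $S$ is ordinary, and $a_1,\dots,a_J$ are points of $S$ such that every nonzero state is nonzero on at least $d'\ge1$ of them, counted with repetition, then
\[
d'\|e_S\|_1\le2q\sum_{j=1}^J\|e_{a_j}\|_1+\frac{6qJ}{p}B_S .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Translating the states changes neither the distribution of the labels nor the norms, so we may assume $\sigma|_S=0$. The silent neurons are then those whose label is contained in $\Omega:=S^*\setminus\{0\}$. Put $b=p|S|$. By \eqref{eq:q}, $1\le b<|\Omega|$ and $1-1/q-p\ge1/q$.

(i) Suppose that $w$ vanishes on the silent neurons of $S$. If $S$ is ordinary, then $e_S(A)=0$ for all $b$-subsets $A$ of $\Omega$. Exchanging one element shows that $e_S$ is constant on $\Omega$, hence zero on $\Omega$, and hence zero. If $S$ is special, the empty label gives $\tau=0$, and the singletons then give $e_S=0$. There are only four types of units, so the first two bounds follow from \eqref{eq:wi} and the equivalence of norms in bounded dimension. The third holds because every $u^\mu$, and so $w$, sums to zero over the boundedly many neurons of $S$.

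(ii) For an ordinary unit, $M_S\le\|e_S\|_1$. For a special unit, \eqref{eq:wi} with $A=\emptyset$ gives $\tau\le B_S/p$, and with $A=\Omega$ it gives $\tau\ge-q(B_S+\|e_S\|_1)$. Substituting these bounds in \eqref{eq:wi} proves the claim.

(iii) Define $h=e_S+B_S/b$ on $\Omega$. Then $h(A)\ge0$ for every $b$-subset $A$ of $\Omega$. Let $\lambda$ be the $b$-th smallest value of $h$. Since the $b$ smallest values have a non-negative sum, $\lambda\ge0$ and $\sum_\Omega(\lambda-h)_+\le b\lambda$. With $H=\sum_\Omega(h-\lambda)_+$, we obtain
\[
\|h\|_1\le\lambda|\Omega|+H+b\lambda\le2(\lambda|S|+H).
\]
Let $\Omega_j$ be the set of states that are nonzero on $a_j$. It has $(1-1/q)|S|$ elements, and each state of $\Omega$ lies in at least $d'$ and at most $J$ of these sets. Writing $h=\lambda+(h-\lambda)_+-(\lambda-h)_+$, we find
\[
\sum_jh(\Omega_j)\ge J\lambda|S|\Bigl(1-\frac1q\Bigr)+d'H-Jb\lambda\ge\frac{d'}q(\lambda|S|+H)\ge\frac{d'}{2q}\|h\|_1 .
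\]
Now $\sum_\Omega|h-e_S|\le B_S/p$, and both $e_S$ and $e_{a_j}$ have zero sum. Therefore
\[
h(\Omega_j)\le\tfrac12\|e_{a_j}\|_1+B_S/p,\qquad\|e_S\|_1\le2\|h\|_1+2B_S/p .
\]
Combining the last three inequalities and using $d'\le J$ gives (iii).
\end{proof}

\subsection*{On the spreading of errors}

\begin{lemma}[Errors spread]\label{lem:spread}
For every $\theta>0$ there are $\delta_\theta>0$ and $K_\theta$, depending only on $p$ and $\theta$, with the following property. For every set $\mathcal F$ of at most $\delta_\theta N$ units, there is a set $\mathcal F^+$ of at most $K_\theta|\mathcal F|$ units such that
\[
\sum_{S\in\mathcal F}M_S\le\theta\sum_{S\in\mathcal F^+}M_S+K_\theta\sum_{S\in\mathcal F^+}B_S .
\]
\end{lemma}

\begin{proof}
For a column $Y$ put $E_Y=\|e_Y\|_1$. For $\ell\in\mathcal L$, let $E_\ell$ be the second largest of the values $E_Y$ over the $q+1$ columns that $\ell$ meets. Two points of $\ell$ lie in columns with $E_Y\le E_\ell$, and they span $\ell$. Lemma~\ref{lem:unit}(iii) with $J=2$ and $d'=1$ gives
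\begin{equation}\label{eq:link}
\|e_\ell\|_1\le4qE_\ell+KB_\ell .
\end{equation}
Next apply Lemma~\ref{lem:unit}(iii) to a column $Y$ and its points $Y\cap\ell$. By Lemma~\ref{lem:links}(b) and (c),
\begin{equation}\label{eq:column}
dE_Y\le2q\sum_{\ell\text{ meets }Y}\|e_\ell\|_1+KB_Y .
\end{equation}

Let $F$ be a set of columns, and write $S\sim F$ if the unit $S$ meets a column of $F$. Let $F'$ consist of $F$ and all the columns met by links $\ell\sim F$, so that $|F'|\le(1+qD)|F|$. Suppose that $|F'|\le\delta_0N$. A link $\ell\sim F$ with $E_\ell>t$ meets at least two columns of $\{Y\in F':E_Y>t\}$. By Lemma~\ref{lem:links}(d),
\[
\sum_{\ell\sim F}E_\ell=\int_0^\infty\bigl|\{\ell\sim F:E_\ell>t\}\bigr|\,\de t\le4\sum_{Y\in F'}E_Y .
\]
Sum \eqref{eq:column} over $Y\in F$, noting that each link is counted at most $q+1$ times, and insert \eqref{eq:link}. Since $d=64q^2(q+1)$, the result is
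\begin{equation}\label{eq:halving}
\sum_{Y\in F}E_Y\le\frac12\sum_{Y\in F'}E_Y+K\sum_{S\sim F}B_S .
\end{equation}

Let $F_0$ be the set of columns met by the units of $\mathcal F$, and define $F_{j+1}=F_j'$. By Lemma~\ref{lem:unit}(ii) and \eqref{eq:link}, every unit satisfies $M_S\le K(\sum_{Y\text{ meets }S}E_Y+B_S)$. Each column meets at most $K$ units, so
\[
\sum_{S\in\mathcal F}M_S\le K\sum_{Y\in F_0}E_Y+K\sum_{S\in\mathcal F}B_S .
\]
Provided that $(q+1)(1+qD)^j|\mathcal F|\le\delta_0N$, we can apply \eqref{eq:halving} $j$ times. Using also $E_Y\le KM_Y$, we obtain
\[
\sum_{S\in\mathcal F}M_S\le K2^{-j}\sum_{Y\in F_j}M_Y+K\sum_{S\sim F_j}B_S,
\]
with $K$ independent of $j$. Choose $j$ so that $K2^{-j}\le\theta$, and take $\mathcal F^+=\{S:S\sim F_j\}$.
\end{proof}

\subsection*{On the loss due to rectification}

For a margin $\eta>0$, define the \emph{loss} at neuron $i$ by
\begin{equation}\label{eq:loss}
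\Gamma_i:=\begin{cases}
w_i^2,&i\text{ silent and }w_i\le\eta/2,\\
\eta w_i/2,&i\text{ silent and }w_i>\eta/2,\\
w_i^2/2,&i\text{ active and }w_i\le-3,\\
0,&\text{otherwise},
\end{cases}
\qquad\qquad\Gamma:=\sum_i\Gamma_i .
\end{equation}

\begin{lemma}[The loss exceeds the amplification]\label{lem:loss}
There are $\eta_0\in(0,1/4]$ and $\delta>0$, depending only on $p$, such that $\Gamma\ge4\eta\|w\|^2$ whenever $\eta\le\eta_0$, $\zeta\in\mathcal C$, $w\in V$ and $\|w\|^2\le\delta n$.
\end{lemma}

\begin{proof}
Let $K_0\ge1$ bound both the constants of Lemma~\ref{lem:unit}(i) and the number of neurons in a unit. Then $\|w\|^2\le K_0\sum_SM_S^2$. Put $\theta=1/(80K_0^3)$, assume $\eta\le\theta$, and let $\Gamma_S$ be the total loss in the unit $S$. A silent neuron has $\Gamma_i\ge\min\{w_i^2,\eta|w_i|/2\}$, and so $|w_i|\le\eta+2\Gamma_i/\eta$. Also $B_S^2\le\Gamma_S$. Hence
\begin{equation}\label{eq:MB}
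M_S\le K_0\Bigl(\eta+\frac{2\Gamma_S}\eta\Bigr),\qquad B_S\le\sqrt\eta+\frac{\Gamma_S}{\sqrt\eta}.
\end{equation}
We distinguish three kinds of units.

a) If $M_S\le\theta$, some silent neuron has $M_S/K_0\le|w_i|\le\theta$, and so $\Gamma_i\ge\eta w_i^2/(2\theta)$. Thus $\eta M_S^2\le2\theta K_0^2\Gamma_S$.

b) If $M_S\ge3K_0$, some neuron has $w_i\le-M_S/K_0\le-3$, and so $\Gamma_i\ge w_i^2/2$. Again $\eta M_S^2\le2\theta K_0^2\Gamma_S$.

c) Let $\mathcal F$ be the set of units with $\theta<M_S<3K_0$. Since $n\le CQN$, we can fix $\delta$ so that $|\mathcal F|\le\delta n/\theta^2\le\delta_\theta N$. Put $\Lambda=\sum_{S\in\mathcal F}M_S$, so that $|\mathcal F|\le\Lambda/\theta$. Lemma~\ref{lem:spread} and \eqref{eq:MB} give
\[
\Lambda\le\Bigl(\frac{2\theta K_0}\eta+\frac{K_\theta}{\sqrt\eta}\Bigr)\Gamma+\frac{K_\theta}{\theta}\bigl(\theta K_0\eta+K_\theta\sqrt\eta\bigr)\Lambda .
\]
Choose $\eta_0\le\theta$ so small that, for $\eta\le\eta_0$, the coefficient of $\Lambda$ on the right is at most $1/2$ and $K_\theta\sqrt\eta\le\theta K_0$. Then $\eta\Lambda\le6\theta K_0\Gamma$, and so $\eta\sum_{S\in\mathcal F}M_S^2\le18\theta K_0^2\Gamma$.

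Adding the three cases gives $\eta\|w\|^2\le20\theta K_0^3\,\Gamma=\Gamma/4$.
\end{proof}

Lemma~\ref{lem:loss} holds with the same constants for every multiple $n$ of $CP$. Indeed, a vector of $V$ takes the same value on all copies of a neuron, so $\Gamma$, $\|w\|^2$ and $n$ are multiplied by the same factor.

\subsection*{The robust retrieval result}

\begin{proof}[Proof of Theorem~\ref{thm:retrieval}]
Take $\eta_0$ and $\delta$ from Lemma~\ref{lem:loss}, and set
\[
L=1+2\eta\le\frac32,\qquad r_0=\min\Bigl\{\sqrt\delta,\ \frac{\eta}{2\sqrt G}\Bigr\}\le\frac18,\qquad r=\frac{r_0}{2\sqrt G}.
\]
By Assumption~\ref{as:act}, the function $\psi(v):=\phi(\I_0+(\I_1-\I_0)v)/x_1$ is non-negative, weakly increasing and $L$-Lipschitz. It vanishes for $v\le\eta$, and $\psi(1)=1$. Define
\[
z=x/x_1-\zeta,\qquad w=\Pi z,\qquad\beta=g\avg z .
\]
Since $\zeta$ is implied, \eqref{eq:input} turns \eqref{eq:FR} into
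\begin{equation}\label{eq:z}
\dot z=-z+f,\qquad f_i:=\psi(\zeta_i+w_i+\beta)-\psi(\zeta_i).
\end{equation}
Our Lyapunov function is $\varrho^2:=\|w\|^2+|g|\,n\avg z^2$. Using $g\le0$ and $w\perp\ones$, we have
\begin{equation}\label{eq:rho}
\frac12\frac{\de}{\de t}\varrho^2=(w-\beta\ones)^\top\dot z,\qquad(w-\beta\ones)^\top z=\varrho^2,\qquad\|w\pm\beta\ones\|\le\sqrt G\,\varrho\le G\|z\| .
\end{equation}

Suppose that $\varrho\le r_0\sqrt n$. Then $\|w\|^2\le\delta n$ and $|\beta|\le\eta/2$. Write $f_i=\vartheta_i(w_i+\beta)$ with $\vartheta_i\in[0,L]$, taking $\vartheta_i=0$ if $f_i=0$. We claim that $\vartheta_iw_i^2\le L(w_i^2-\Gamma_i)$ for every $i$. This is clear in the last case of \eqref{eq:loss}. The other three cases are as follows.
\begin{itemize}
\item If $i$ is silent and $w_i\le\eta/2$, then $w_i+\beta\le\eta$, so $\vartheta_i=0$.
\item If $i$ is silent and $w_i>\eta/2$, then $0<w_i+\beta\le2w_i$ and $f_i\le L(w_i+\beta-\eta)_+$. So $\vartheta_i\le L(1-\eta/(2w_i))$.
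\item If $i$ is active and $w_i\le-3$, then $|f_i|\le1$ and $|w_i+\beta|\ge2$. So $\vartheta_i\le1/2$.
\end{itemize}
The claim and Lemma~\ref{lem:loss} now yield
\begin{equation}\label{eq:dissipation}
(w-\beta\ones)^\top f=\sum_i\vartheta_i(w_i^2-\beta^2)\le L\bigl(\|w\|^2-\Gamma\bigr)\le(1+2\eta)(1-4\eta)\|w\|^2\le(1-2\eta)\varrho^2 .
\end{equation}
Hence $\frac12\frac{\de}{\de t}\varrho^2\le-2\eta\varrho^2$ as long as $\varrho\le r_0\sqrt n$. By \eqref{eq:cue}, $\varrho(0)\le\sqrt G\,\|z(0)\|\le r_0\sqrt n/2$. So the trajectory never leaves this region, and $\varrho(t)\le\e^{-2\eta t}\varrho(0)$. It follows that
\[
\|f(t)\|\le L\sqrt G\,\varrho(t)\le LG\,\e^{-2\eta t}\|z(0)\| .
\]
Integrating \eqref{eq:z}, we conclude that
\[
\|z(t)\|\le\Bigl(\e^{-t}+\frac{LG}{1-2\eta}\,\e^{-2\eta t}\Bigr)\|z(0)\|\le4G\,\e^{-2\eta t}\|z(0)\| .\qedhere
\]
\end{proof}

\subsection*{The result on random examples}

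We use the matrix Chernoff inequality \citep[Theorem~1.1]{Tr12} in the following form. Let $X_l$ be independent positive semidefinite operators on a space of dimension $P$, with $\|X_l\|\le\kappa$ and with $\sum_l\mathbb EX_l$ equal to the identity. For $0<\varepsilon'\le1$, the sum $\sum_lX_l$ is within $\varepsilon'$ of the identity in norm, except with probability at most $2P\exp(-\varepsilon'^2/(3\kappa))$.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Write $\widehat W=\alpha\widehat\Pi+\frac\gamma n\ones\ones^\top$. By Theorem~\ref{thm:design}, $\widehat\Pi$ is a sum of $T$ independent positive semidefinite matrices with range in $V$, each of norm $P/T$, and $\mathbb E\,\widehat\Pi=\Pi$. Take $\varepsilon'=\varepsilon\eta/G$. With probability at least $1-2/P$ we have $\|\widehat\Pi-\Pi\|\le\varepsilon'$. The rest of the argument is deterministic and applies to every $\zeta\in\mathcal C$.

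In the notation of the previous proof, the dynamics become $\dot z=-z+f+\varsigma$, where $\|\varsigma\|\le L\|(\widehat\Pi-\Pi)(\zeta+z)\|$. The matrix $\widehat\Pi-\Pi$ vanishes on $V^\perp$. So, while $\varrho\le r_0\sqrt n$,
\[
\|\varsigma\|\le L\varepsilon'\bigl(\|\zeta-p\ones\|+\|w\|\bigr)\le\frac32\,\varepsilon'\Bigl(\frac12+\frac18\Bigr)\sqrt n\le\varepsilon'\sqrt n .
\]
By \eqref{eq:rho} and \eqref{eq:dissipation},
\[
\frac12\frac{\de}{\de t}\varrho^2\le-2\eta\,\varrho\,(\varrho-\varrho_*),\qquad\varrho_*:=\frac{\varepsilon\sqrt n}{2\sqrt G}.
\]
Both $\varrho(0)$ and $\varrho_*$ are at most $r_0\sqrt n/2$. Therefore this inequality holds for all time, and $\limsup_t\varrho(t)\le\varrho_*$. Finally,
\[
\limsup_{t\to\infty}\|z(t)\|\le\limsup_{t\to\infty}\bigl(\|f\|+\|\varsigma\|\bigr)\le L\sqrt G\,\varrho_*+\varepsilon'\sqrt n\le\varepsilon\sqrt n .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

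\bibitem[Amit et~al.(1985)]{AGS85}
Amit, D.~J., Gutfreund, H., and Sompolinsky, H. (1985). Spin-glass models of neural networks. \emph{Physical Review A}, 32:1007--1018.

\bibitem[Betteti et~al.(2024)]{BBBZ24}
Betteti, S., Baggio, G., Bullo, F., and Zampieri, S. (2024). Firing rate models as associative memory: Excitatory-inhibitory balance for robust retrieval. arXiv:2411.07388.

\bibitem[Blum et~al.(1993)]{BLR93}
Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. \emph{Journal of Computer and System Sciences}, 47:549--595.

\bibitem[Bruck and Roychowdhury(1990)]{BR90}
Bruck, J. and Roychowdhury, V.~P. (1990). On the number of spurious memories in the Hopfield model. \emph{IEEE Transactions on Information Theory}, 36:393--397.

\bibitem[Chaudhuri and Fiete(2017)]{CF17}
Chaudhuri, R. and Fiete, I. (2017). Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019.

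\bibitem[Dayan and Abbott(2005)]{DA05}
Dayan, P. and Abbott, L.~F. (2005). \emph{Theoretical Neuroscience}. MIT Press.

\bibitem[Feldman et~al.(2007)]{FMSSW07}
Feldman, J., Malkin, T., Servedio, R.~A., Stein, C., and Wainwright, M.~J. (2007). LP decoding corrects a constant fraction of errors. \emph{IEEE Transactions on Information Theory}, 53:82--89.

\bibitem[Guruswami et~al.(2010)]{GLR10}
Guruswami, V., Lee, J.~R., and Razborov, A. (2010). Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica}, 30:47--68.

\bibitem[Hillar and Tran(2018)]{HT18}
Hillar, C.~J. and Tran, N.~M. (2018). Robust exponential memory in Hopfield networks. \emph{Journal of Mathematical Neuroscience}, 8:1. arXiv:1411.4625.

\bibitem[Hopfield(1982)]{H82}
Hopfield, J.~J. (1982). Neural networks and physical systems with emergent collective computational abilities. \emph{Proceedings of the National Academy of Sciences}, 79:2554--2558.

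\bibitem[Kanter and Sompolinsky(1987)]{KS87}
Kanter, I. and Sompolinsky, H. (1987). Associative recall of memory without errors. \emph{Physical Review A}, 35:380--392.

\bibitem[Karbasi et~al.(2013)]{KSS13}
Karbasi, A., Salavati, A.~H., and Shokrollahi, A. (2013). Iterative learning and denoising in convolutional neural associative memories. In \emph{Proceedings of the 30th International Conference on Machine Learning}, 445--453.

\bibitem[Koml\'os and Paturi(1988)]{KP88}
Koml\'os, J. and Paturi, R. (1988). Convergence results in an associative memory model. \emph{Neural Networks}, 1:239--250.

\bibitem[Lucas and Krotov(2026)]{LK26}
Lucas, A. and Krotov, D. (2026). Sample-efficient learning with Dense Associative Memories. arXiv:2610.27384.

\bibitem[Odlyzko(1988)]{O88}
Odlyzko, A.~M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. \emph{Journal of Combinatorial Theory, Series A}, 47:124--133.

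\bibitem[Shafiei Kafraj et~al.(2026)]{SKL26}
Shafiei Kafraj, M., Krotov, D., and Latham, P.~E. (2026). A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984.

\bibitem[Sipser and Spielman(1996)]{SS96}
Sipser, M. and Spielman, D.~A. (1996). Expander codes. \emph{IEEE Transactions on Information Theory}, 42:1710--1722.

\bibitem[Tanner(1981)]{T81}
Tanner, R.~M. (1981). A recursive approach to low complexity codes. \emph{IEEE Transactions on Information Theory}, 27:533--547.

\bibitem[Tropp(2012)]{Tr12}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.

\bibitem[Tsodyks and Feigel'man(1988)]{TF88}
Tsodyks, M.~V. and Feigel'man, M.~V. (1988). The enhanced storage capacity in neural networks with low activity level. \emph{Europhysics Letters}, 6:101--105.

\end{thebibliography}

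\end{document}
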